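# Signaling and the Hardness of Approximating Pure Commitments with Payments and Leader Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauerberg and Oesterheld study Stackelberg games in which the leader commits to payments as well as actions. When the leader has private types and must choose a pure action for each, they show that her problem is NP-hard with or without signaling. We determine how far this result can be strengthened in two-player games of size $N$ with utilities in $[0,1]$.

With signaling, it is NP-hard to distinguish optimal utility $1$ from optimal utility at most $\eta$, for every fixed $\eta>0$. For equally likely types and optimal utility $1$, the best guarantee achievable in quasi-polynomial time is $\Theta(\log\log\log N/\log\log N)$, unless NP has quasi-polynomial algorithms.

With at most $s$ signals, additive error $\varepsilon$ can be achieved in time $N^{O(s\log N/\varepsilon^2)}$. Under Gap-ETH, this exponent is optimal up to an absolute constant for every fixed $s$ and every sufficiently small fixed $\varepsilon$. The case $s=1$ is commitment without signaling.

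**Keywords:** Stackelberg Games; Transferable Utility; Bayesian Games; Signaling; Hardness of Approximation

## 1 Introduction

The algorithmic study of commitment goes back to Conitzer and Sandholm [8], who classified the complexity of optimal pure and mixed commitments. Conitzer and Korzhyk [7] showed that some of the hard cases become easy when the leader can also send signals. Sauerberg and Oesterheld [21] gave the leader a third instrument: she may promise payments that depend on the outcome.

Payments change what it means for a commitment to fail. Without them, a slightly violated incentive constraint can cost the leader everything. With them, she can make up the difference. One might therefore expect good approximations even where exact optimization is hard.

We examine this expectation for a leader who has private types and commits to one pure action per type. Theorem 5.2 of [21] shows that her problem is NP-hard, whether or not she can signal. In that reduction the follower's utilities range from $-K$ to $1$, where $K$ is the size of a vertex cover. Once they are scaled to $[0,1]$, the leader can always obtain her favorite response for a payment of $1/(K+1)$. For players with comparable stakes, the reduction thus excludes only inverse-polynomial error.

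| | $b_{12}$ | $b_{13}$ | $b_{23}$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|---|---|
| $a_1$ | 1, ½ | 1, ½ | 0, ½ | 0, 1 | 0, 0 | 0, 0 |
| $a_2$ | 1, ½ | 0, ½ | 1, ½ | 0, 0 | 0, 1 | 0, 0 |
| $a_3$ | 0, ½ | 1, ½ | 1, ½ | 0, 0 | 0, 0 | 0, 1 |

*Table 1: Row $a_i$ lists the utilities of leader type $i$ and of the follower. The other leader types get 0 in that row.*

The game in Table 1 shows what signals add. The leader has three equally likely types, and type $i$ plays $a_i$. Without signals she gets at most $2/3$, since no column rewards all three types. If she reveals her type, the follower wants to play $c_i$, and she must pay $1/2$ to prevent this. Now suppose that type $i$ recommends one of the two columns $b_{ij}$ containing her index, uniformly at random. The follower is left unsure between two rows, so he is willing to obey. The leader gets $1$ and pays nothing.

Each type in this example takes part in several signals, and her one action has to suit all of them. We show that this overlap makes the problem as hard to approximate as it can be.

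### 1.1 Contributions

Our question is how well an optimal pure commitment can be approximated. All results concern two-player games with leader types only, utilities in $[0,1]$, and unrestricted nonnegative payments. Table 2 summarizes them.

Section 3 allows arbitrary signaling schemes.

- For every fixed $\eta>0$, it is NP-hard to distinguish optimal utility $1$ from optimal utility at most $\eta$ (Theorem 3.1). Unless P = NP, no polynomial-time algorithm achieves a constant additive error below $1$, or any constant ratio.
- For equally likely types and optimal utility $1$, utility $\Omega(\log\log\log N/\log\log N)$ can be obtained in quasi-polynomial time (Theorem 3.3). This is optimal up to a constant factor unless NP has quasi-polynomial algorithms (Theorem 3.2).

Section 4 allows at most $s$ signals.

- Additive error $\varepsilon$ can be achieved in time $N^{O(s\log N/\varepsilon^2)}$ (Theorem 4.1). In particular, the problem without signaling has a quasi-polynomial approximation scheme.
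- Under Gap-ETH, this exponent is optimal up to an absolute constant, for every fixed $s$ and sufficiently small fixed $\varepsilon$ (Theorem 4.2).

The main text sketches the arguments. Complete proofs are in the appendices.

### 1.2 Related Work

The closest work is that of Sauerberg and Oesterheld [21], whose model we use. Their hardness proof for leader types uses the reduction of Conitzer and Sandholm [8, Theorem 5]. They also show that optimal *mixed* commitments can be computed in polynomial time, with or without signaling [21, Theorems 5.3 and 5.4]. Xu et al. [23] earlier combined mixed commitment, types and signaling without payments. We know of no previous approximation results for pure commitment with leader types and payments.

Our signaling schemes are those of Bayesian persuasion [15], which Dughmi et al. [11] study together with payments. Geffner [13] considers sender–receiver games with payment commitments. He shows that the sender's optimistic optimization problem is NP-hard for deterministic schemes and polynomial with private randomization. In our setting the signals may be randomized freely, and only the leader's action must be pure.

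Our algorithms use sparse sampling [3, 16], which Cheng et al. [6] apply to posterior beliefs, and Raghavan's derandomized rounding [19]. Our first reduction uses random walks and labelings of balls, both familiar from Dinur's proof of the PCP theorem [9].

Quasi-polynomial lower bounds based on blocks of about $\sqrt m$ clauses were developed for free games by Aaronson et al. [1] and for the best approximate Nash equilibrium by Braverman et al. [5]. Golowich [14] recently gave conditional lower bounds showing that a quadratic dependence on $1/\varepsilon$ is essentially necessary for free games and approximate Nash equilibria. Theorem 4.2 follows this line of work. It is proved by a direct reduction and also determines the dependence on the number of signals.

## 2 Preliminaries

### 2.1 Bayesian Games with Leader Types

The leader has a finite action set $A$ and a type drawn from a prior $\pi$ on a finite set $\Theta$. The follower has a finite action set $B$. The utility functions are $u_1^\theta:A\times B\to[0,1]$ and $u_2:A\times B\to[0,1]$. As in [21], the follower's utility does not depend on the leader's type.

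The **size** of the game is $N=|\Theta||A||B|$. All data are rational and listed explicitly, and running times omit factors polynomial in the input length. Logarithms have base 2 unless indicated. We write QP for deterministic time $2^{\operatorname{polylog} n}$.

### 2.2 Commitments with Payments and Signals

Before learning her type, the leader commits to:

- a pure action $f(\theta)\in A$ for each type;
- a distribution $\varphi(\cdot\mid\theta)$ over finitely many signals for each type;
- a nonnegative payment, which may depend on the outcome, the signal and her type.

The follower observes the commitment and the signal. He plays a best response, breaking ties in the leader's favor.

Signal $j$ has the **weight vector** $w_j(\theta)=\pi(\theta)\varphi(j\mid\theta)$. Given $f$ and a weight vector $w$, write $w(S)=\sum_{\theta\in S}w(\theta)$ and
$$U_1(w,b)=\sum_\theta w(\theta)u_1^\theta(f(\theta),b),\qquad U_2(w,b)=\sum_\theta w(\theta)u_2(f(\theta),b),$$
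$$\operatorname{val}(w,b)=U_1(w,b)-\Big[\max_{b'\in B}U_2(w,b')-U_2(w,b)\Big]. \tag{1}$$

The next lemma is the form of the simplifications in [21] that we need.

**Lemma 2.1.** *Fix $f$ and $\varphi$. If the payments lead the follower to answer each signal $j$ with $b_j$, the leader's utility is at most $\sum_j\operatorname{val}(w_j,b_j)$. Conversely, for any actions $b_j$, some payment function gives her at least this sum.*

*Proof.* Weight all utilities after signal $j$ by the probability of $j$. Payments are nonnegative, so playing $b'$ gives the follower at least $U_2(w_j,b')$. The weighted payment for $b_j$ is therefore at least the bracket in (1). Conversely, paying exactly this amount for $b_j$, and nothing for other actions, makes $b_j$ a best response. Tie-breaking can only help the leader. ∎

We therefore describe a commitment by $f$, $\varphi$ and the **recommendations** $b_j$. Let $\mathrm{OPT}_s$ be the optimal utility with at most $s$ signals, and let $\mathrm{OPT}$ be the optimal utility with any number. Thus $\mathrm{OPT}_1$ is the optimum without signaling.

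Since $\operatorname{val}(\cdot,b)$ is superadditive, signals with the same recommendation can be merged. Hence $\mathrm{OPT}=\mathrm{OPT}_{|B|}$, which is the optimum with signaling in [21]. All of these optima are attained.

## 3 Unrestricted Signaling

### 3.1 Hardness of Approximation

We reduce from the following problem.

**Problem 3.1 (Label Cover).** We are given a bipartite graph $H=(V,E)$, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. The *value* of the instance is the largest fraction of edges that receive an allowed pair under a labeling $V\to\Sigma$.

**Theorem ([4, 12, 20]).** *There is a constant $c_0>0$ with the following property. For every integer $t\ge1$, a 3CNF formula of size $n$ can be converted in time $n^{O(t)}$ into a Label Cover instance with a $15^t$-regular graph and $|\Sigma|=7^t$. Its value is $1$ if the formula is satisfiable and at most $2^{-c_0t}$ otherwise.*

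To obtain this regular form, start from the clause–variable game for gap 3SAT-5 [12], whose degrees are 3 and 5. Take three copies of each clause and five of each variable, and join all copies of adjacent vertices. This preserves the value, as one sees by selecting a random copy of each vertex. Then apply $t$-fold parallel repetition [20].

**Theorem 3.1.** *For every fixed $\eta\in(0,1)$, it is NP-hard to distinguish games with $\mathrm{OPT}=1$ from games with $\mathrm{OPT}\le\eta$, even when all types are equally likely.*

*Proof Sketch.* The types are the vertices of a Label Cover instance, and each type's action names a label for her vertex. Fix a large integer $L$. The follower can accept a *claim*, which is a valid labeling of a ball in the graph. This gives him $2/L$ and rewards the types that agree with the claim. He can instead *challenge* a set of vertices, earning $1$ if the leader's vertex lies in it. He may only challenge sets that a random walk with $L$ vertices visits at most twice in expectation, from every start.

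Given a satisfying labeling, the leader signals so that each posterior is the distribution of a random position on a walk. No challenge is then profitable.

If the instance has low value, a walk that leaves a typical vertex agreeing with a claim rarely meets another one. The typical rewarded types therefore form a set that the follower may challenge. Preventing this challenge costs the leader nearly all that she gains. ∎

Favorable tie-breaking is not essential here, since an arbitrarily small bonus makes obedience strictly optimal. Letting $L$ grow gives a stronger gap. For large $N$, define
$$\rho(N)=\frac{\log\log\log N}{\log\log N}.$$

**Theorem 3.2.** *There is a constant $C$ such that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm distinguishes $\mathrm{OPT}=1$ from $\mathrm{OPT}\le C\rho(N)$ in large games with equally likely types.*

### 3.2 A Matching Algorithm

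The rate in Theorem 3.2 cannot be improved.

**Theorem 3.3.** *In games with equally likely types and $\mathrm{OPT}=1$, a commitment with utility $\Omega(\rho(N))$ can be found in time $N^{O(\log N\log\log N)}$.*

*Proof Sketch.* Let $R$ be a large multiple of $1/\rho(N)$. If the follower gets at least $1/R$ at the optimum, the leader gets at least $1/R$ by revealing her type and paying him.

Otherwise, at many of the optimal posteriors, every follower action has utility $O(1/R)$. This remains true for a sample of $O(R\log N)$ types. The sampled multiplicities fall into $O(1/\rho(N))$ ranges of ratio $R$. The heaviest range gives a pool of types with comparable weights, against which the follower gets at most $1/2$. Choosing disjoint pools greedily covers a quarter of the types and yields utility $\Omega(1/R)$. ∎

## 4 A Bounded Number of Signals

### 4.1 An Approximation Scheme

With few signals, payments do make approximation possible.

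**Theorem 4.1.** *For every $s\ge1$ and $\varepsilon\in(0,1)$, a commitment with at most $s$ signals and utility at least $\mathrm{OPT}_s-\varepsilon$ can be found deterministically in time $N^{O(s\log N/\varepsilon^2)}$.*

*Proof Sketch.* Enumerate the recommendations and the actions of all types whose probability exceeds roughly $\varepsilon^2/(s\log N)$. Let the other types mix, and solve the resulting linear program. Rounding these types independently changes the follower's incentives by $O(\varepsilon)$ in total. The leader pays the difference. ∎

Consequently, Theorem 5.2 of [21] cannot be strengthened to constant error for games with utilities in $[0,1]$ and no signaling, unless $\mathrm{NP}\subseteq\mathrm{QP}$.

### 4.2 A Matching Lower Bound

We use the Gap Exponential Time Hypothesis [10, 17]. The bounded-occurrence form below follows from the usual form with linearly many clauses by the standard linear-size reduction [18].

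**Hypothesis (Gap-ETH).** There are constants $\gamma,\delta>0$ and an integer $D\ge3$ for which the following task has no $O(2^{\delta m})$-time algorithm. The input is a 3CNF formula with $m$ clauses, in which each variable occurs in at most $D$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses.

**Theorem 4.2.** *Assume Gap-ETH. There are constants $c,\varepsilon_0>0$ such that, for every fixed $s\ge1$ and $\varepsilon\in(0,\varepsilon_0]$, no algorithm running in time $O(N^{cs\log N/\varepsilon^2})$ distinguishes $\mathrm{OPT}_s=1$ from $\mathrm{OPT}<1-\varepsilon$.*

Since $\mathrm{OPT}_s\le\mathrm{OPT}$, this lower bound applies to the task solved by Theorem 4.1.

*Proof Sketch.* Divide the clauses into $s$ classes, one for each signal. Each type assigns values to a block of about $\ell$ clauses or variables, where $\ell\approx\varepsilon\sqrt{m/s}$. The follower compares pairs of blocks, arranged in an array with $\ell$ rows and about $1/\varepsilon^2$ columns. He chooses one sign per row and one per column, so he needs only $2^{O(\ell)}$ actions. Consistent pairs cancel. By Khintchine's inequality, some choice of signs collects an $\Omega(\varepsilon)$ fraction of the weight of the inconsistent pairs. ∎

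| Signals | Pure commitment, additive error $\varepsilon$ | Mixed commitment, exact |
|---|---|---|
| None ($s=1$) | Time $N^{\Theta(\log N/\varepsilon^2)}$ (Theorems 4.1, 4.2) | Polynomial [21] |
| At most $s$ | Time $N^{\Theta(s\log N/\varepsilon^2)}$ (Theorems 4.1, 4.2) | One LP per $s$-tuple of recommendations |
| Unrestricted | NP-hard for every fixed $\varepsilon<1$ (Theorem 3.1) | Polynomial [21] |

*Table 2: Two-player games with leader types, payments and utilities in $[0,1]$. The running-time lower bounds assume Gap-ETH, fixed $s$ and sufficiently small fixed $\varepsilon$.*

## 5 Conclusion

For a leader with private types and pure actions, exact optimization is NP-hard with or without signaling. With bounded utilities, approximation separates the two cases. Payments yield a quasi-polynomial approximation scheme when there is no signaling, and under Gap-ETH its exponent must grow linearly with the number of signals. With unrestricted signaling, every nontrivial constant error is NP-hard.

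Two questions remain open. Theorem 3.3 uses equally likely types, and we do not know whether its rate holds for arbitrary priors. Also, our hard instances give different types different utility functions, whereas the types in the reduction of [8, 21] share one. We have not determined the approximability of that special case with signaling.

## A Deferred Proofs from Section 3

### A.1 Hardness of Approximation

Theorems 3.1 and 3.2 follow from one construction.

**Lemma A.1.** *For every integer $L\ge4$, a 3CNF formula of size $n$ can be converted in time $n^{O(\log L)}2^{L^{O(L)}}$ into a game with equally likely types. If the formula is satisfiable, then $\mathrm{OPT}=1$. Otherwise $\mathrm{OPT}\le3/L$.*

*Proof.* Take the Label Cover instance with $t=\lceil(2/c_0)\log L\rceil$. Its degree $d$ and alphabet size are $L^{O(1)}$. If the formula is unsatisfiable, its value is at most $1/L^2$.

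Let $X_0,X_1,\dots$ be the simple random walk on $H$. For $r\in V$, define the distribution
$$\nu_r(v)=\frac1L\sum_{i=0}^{L-1}\Pr[X_i=v\mid X_0=r].$$
Since $H$ is regular, the uniform distribution is stationary, and $\sum_r\nu_r(v)=1$ for every $v$. Call $T\subseteq V$ **thin** if $\nu_r(T)\le2/L$ for all $r\in V$. Let $\mathcal B(r,k)$ be the set of vertices within distance $k$ of $r$.

**The game.** The types are the vertices, with the uniform prior. The leader's action set is $V\times\Sigma$. The follower has two kinds of actions.

- A **claim** is a pair $(r,\alpha)$, where $\alpha:\mathcal B(r,2L)\to\Sigma$ satisfies every edge with both ends in that ball. It gives the follower $2/L$. It gives type $\theta$ utility $1$ if $\theta\in\mathcal B(r,L)$ and she plays $(\theta,\alpha(\theta))$, and utility $0$ otherwise.
- A **challenge** is a thin set $T$, possibly empty, that is contained in some ball $\mathcal B(r,L)$. It gives the leader $0$. Against $(v,x)$, it gives the follower $1$ if $v\in T$ and $0$ otherwise.

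Each of these balls has at most $d^{2L+1}=L^{O(L)}$ vertices. We can therefore enumerate its labelings and subsets, and test validity and thinness, within the stated time.

**Satisfiable case.** Let $\xi$ be a labeling that satisfies all edges. Type $\theta$ plays $(\theta,\xi(\theta))$ and sends signal $r\in V$ with probability $\nu_r(\theta)$. Signal $r$ recommends the claim consisting of $r$ and the restriction of $\xi$ to $\mathcal B(r,2L)$.

The posterior after signal $r$ is $\nu_r$. Every claim gives the follower $2/L$, and every challenge gives him at most $2/L$ by thinness. No payment is needed. Since $\nu_r$ is supported on $\mathcal B(r,L)$, the leader gets $1$.

**Unsatisfiable case.** Fix any commitment, and let $\xi(\theta)$ be the second coordinate of $f(\theta)$. For each vertex $v$, define
$$g(v)=\max_{x\in\Sigma}\ \Pr_{v'}\big[\text{the labels $x$ at $v$ and $\xi(v')$ at $v'$ satisfy the edge }vv'\big],$$
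where $v'$ is a uniformly random neighbor of $v$.

Label one side of $H$ with these maximizers and the other side with $\xi$. The fraction of satisfied edges is the average of $g$ over the first side. Hence $g$ has average at most $1/L^2$ on each side, and so on $V$. Put
$$G(\theta)=\mathbb E\Big[\sum_{i=0}^{L-1}g(X_i)\ \Big|\ X_0=\theta\Big],\qquad Q=\{\theta:G(\theta)>1\}.$$
By stationarity, $G$ has average at most $1/L$. Markov's inequality gives $\pi(Q)\le1/L$.

Fix a claim $b=(r,\alpha)$, and let
$$T_b=\{\theta\notin Q:u_1^\theta(f(\theta),b)=1\}.$$
Then $T_b\subseteq\mathcal B(r,L)$, and $\xi=\alpha$ on $T_b$. We show that $T_b$ is thin.

First start the walk at some $\theta\in T_b$. The vertices $X_0,\dots,X_L$ all lie in $\mathcal B(r,2L)$, so $\alpha$ satisfies every edge traversed. If $X_{i+1}\in T_b$, the labels $\alpha(X_i)$ and $\xi(X_{i+1})$ therefore satisfy the edge $X_iX_{i+1}$. It follows that
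$$\Pr[X_{i+1}\in T_b\mid X_i]\le g(X_i)\qquad(0\le i<L).$$
The expected number of visits to $T_b$ at times $1,\dots,L$ is thus at most $G(\theta)\le1$.

Now start the walk anywhere, and condition on the time and place of its first visit to $T_b$, if there is one. By the Markov property, the expected number of visits at times $0,\dots,L-1$ is at most $2$. So $T_b$ is thin, and it is one of the follower's challenges.

Consider a signal with weight vector $w$ that recommends $b$. We have
$$U_1(w,b)\le w(T_b)+w(Q),\qquad U_2(w,b)=\tfrac2Lw(V).$$
Every type in $T_b$ plays an action whose first coordinate is her own vertex, so $U_2(w,T_b)\ge w(T_b)$. By (1),
$$\operatorname{val}(w,b)\le w(Q)+\tfrac2Lw(V).$$
The same bound holds for a signal that recommends a challenge, because its value is at most $0$. Summing over the signals and applying Lemma 2.1, the leader gets at most $\pi(Q)+2/L\le3/L$. ∎

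*Proof of Theorem 3.1.* Apply Lemma A.1 with a constant $L\ge\max\{4,3/\eta\}$. The reduction takes polynomial time. ∎

*Proof of Theorem 3.2.* Let $n$ be large, and take $L=\lfloor c_1/\rho(n)\rfloor$ for a constant $c_1\in(0,1)$. Then $L\log L\le c_1\log\log n$. If $c_1$ is small enough, the term $L^{O(L)}$ in Lemma A.1 is at most $\log n$. The running time and the size $N$ are then at most $n^{O(\log\log\log n)}\le n^{\log n}$.

The size $N$ tends to infinity with $n$, and $\rho$ is eventually decreasing. Hence $\rho(N)\ge\rho(n^{\log n})\ge\rho(n)/2$. In the unsatisfiable case,
$$\mathrm{OPT}\le\frac3L\le\frac{6\rho(n)}{c_1}\le\frac{12}{c_1}\rho(N).$$
Set $C=12/c_1$. A quasi-polynomial algorithm for this gap would decide 3SAT in quasi-polynomial time. ∎

### A.2 A Matching Algorithm

*Proof of Theorem 3.3.* Let $K=|\Theta|$, and set
$$R=\lceil64/\rho(N)\rceil,\qquad k=\lceil R\log N\rceil,\qquad J=1+\lfloor\log_Rk\rfloor.$$
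We have $\log R\sim\log\log\log N$ and $\log k\sim\log\log N$, so $J\sim1/\rho(N)$. We may assume that $N$ is large enough that $32J\le R$. The algorithm returns the better of two commitments.

**First commitment.** Each type $\theta$ has her own signal. She plays $a$ and recommends $b$, where $(a,b)$ maximizes
$$u_1^\theta(a,b)+u_2(a,b)-\max_{b'}u_2(a,b'). \tag{2}$$

**Second commitment.** A **pool** consists of a nonempty set $S$ of types, a follower action $b$, and an action $a_\theta$ and a positive integer $n_\theta$ for each $\theta\in S$. We require that:

1. $\sum_{\theta\in S}n_\theta\le k$ and $\max_{\theta\in S} n_\theta\le R\min_{\theta\in S} n_\theta$;
2. $u_1^\theta(a_\theta,b)=1$ for all $\theta\in S$;
3. $\sum_{\theta\in S}n_\theta u_2(a_\theta,b')\le\frac12\sum_{\theta\in S}n_\theta$ for all $b'\in B$.

Enumerate all pools, in time $N^{O(k)}$. Greedily select a maximal family of pools with disjoint type sets, and let $W$ be the union of these sets.

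Each selected pool has its own signal, which recommends its action $b$. A type $\theta$ in the pool plays $a_\theta$ and sends that signal with probability $n_\theta/\max_{\theta'\in S}n_{\theta'}\ge1/R$. By conditions 2 and 3, the signal's value is at least half its probability, and so at least $|S|/(2RK)$.

Types outside $W$ play arbitrary actions. All remaining probability goes to one further signal, which recommends a best response and has nonnegative value. The second commitment thus has utility at least $|W|/(2RK)$.

**Analysis.** Fix a commitment $(f,\varphi,(b_j))$ with $\sum_j\operatorname{val}(w_j,b_j)=1$. By (1), each $b_j$ is a best response without payment, and $u_1^\theta(f(\theta),b_j)=1$ whenever $\varphi(j\mid\theta)>0$. Let $\nu_j$ be the posterior after signal $j$, and let $\beta_j=U_2(\nu_j,b_j)$. Expectations over $j$ refer to the distribution of the signal.

Suppose first that $\mathbb E\beta_j\ge1/R$. If $\varphi(j\mid\theta)>0$, then (2) at the pair $(f(\theta),b_j)$ is at least $u_2(f(\theta),b_j)$. Averaging over $\theta$ and $j$, the first commitment has utility at least $1/R$.

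Now suppose that $\mathbb E\beta_j<1/R$. We claim that $|W|>K/4$. If not, Markov's inequality gives
$$\Pr[\beta_j>4/R]\le\tfrac14,\qquad\Pr[\nu_j(W)>\tfrac12]\le\tfrac12.$$
Choose a signal $j$ for which neither event occurs, and let $\nu$ be $\nu_j$ conditioned on $\Theta\setminus W$. Since $b_j$ is a best response to $\nu_j$, we have $U_2(\nu,b')\le8/R$ for every $b'$.

Draw $k$ types independently from $\nu$, and let $n_\theta$ count the draws of $\theta$. For each $b'$, the Chernoff bound gives
$$\Pr\Big[\sum_\theta n_\theta u_2(f(\theta),b')>16k/R\Big]\le e^{-8k/(3R)}<1/N.$$
Since $|B|\le N$, there is a sample in which all these sums are at most $16k/R$.

Group the sampled types according to which interval $[R^i,R^{i+1})$, for $0\le i<J$, contains $n_\theta$. Some group $S$ has $\sum_{\theta\in S}n_\theta\ge k/J\ge32k/R$. With the actions $f(\theta)$ and the recommendation $b_j$, this group is a pool disjoint from $W$. This contradicts maximality and proves the claim.

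In both cases, the algorithm obtains at least $1/(8R)=\Omega(\rho(N))$. Since $k=O(\log N\log\log N)$, its running time is as stated. ∎

## B Deferred Proofs from Section 4

### B.1 An Approximation Scheme

*Proof of Theorem 4.1.* Assume $N\ge2$. Put $\lambda=\varepsilon/4$ and $\tau=\lambda^2/(s\lceil\log N\rceil)$. Call a type **heavy** if $\pi(\theta)>\tau$. There are at most $1/\tau$ heavy types. Enumerate their actions and the recommendations $b_1,\dots,b_s$. The number of choices is at most $N^{s+1/\tau}=N^{O(s\log N/\varepsilon^2)}$.

For each choice, solve the following variant of the linear program in [21, Theorem 5.4]. The variable $z(\theta,a,j)$ is the probability that type $\theta$ plays $a$ and sends $j$.
$$\begin{aligned}
\text{Maximize}\quad&\sum_{\theta,a,j}\pi(\theta)z(\theta,a,j)\big[u_1^\theta(a,b_j)+u_2(a,b_j)\big]-\sum_jy_j\\
\text{subject to}\quad&z\ge0,\qquad\sum_{a,j}z(\theta,a,j)=1\quad\text{for all }\theta,\\
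&z(\theta,a,j)=0\quad\text{if $\theta$ is heavy and $a$ is not her chosen action},\\
&y_j\ge\sum_{\theta,a}\pi(\theta)z(\theta,a,j)u_2(a,b)\quad\text{for all }j,b.
\end{aligned}$$
Keep the best solution. By Lemma 2.1, its value is at least $\mathrm{OPT}_s$. Each $y_j$ equals its largest lower bound, so $\sum_jy_j\le1$.

**Rounding.** Independently for each $\theta$, choose $f(\theta)=a$ with probability $z(\theta,a)=\sum_jz(\theta,a,j)$. Then set $\varphi(j\mid\theta)=z(\theta,a,j)/z(\theta,a)$. Define
$$Y_{\theta jb}=\pi(\theta)\varphi(j\mid\theta)u_2(f(\theta),b),\qquad\Lambda=\sum_j\big[U_1(w_j,b_j)+U_2(w_j,b_j)\big].$$
The rounded commitment has utility at least
$$\Lambda-\sum_j\max_b\sum_\theta Y_{\theta jb}. \tag{3}$$
The expectation of $\Lambda$ is the first sum in the objective, and $\sum_\theta\mathbb EY_{\theta jb}\le y_j$.

Each variable $Y=Y_{\theta jb}$ satisfies
$$\mathbb E\,(1+\lambda)^{Y/\tau}\le\exp(\lambda\,\mathbb EY/\tau). \tag{4}$$
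For a heavy type this holds because $Y$ is deterministic. For any other type, $Y/\tau\in[0,1]$, so $(1+\lambda)^{Y/\tau}\le1+\lambda Y/\tau$.

**Derandomization.** Fix the actions one type at a time. With expectations conditioned on the actions fixed so far, let
$$\Psi=\mathbb E\Lambda-\frac{\tau}{\ln(1+\lambda)}\sum_j\ln\Big(\sum_b\prod_\theta\mathbb E\,(1+\lambda)^{Y_{\theta jb}/\tau}\Big).$$
By (4) and $\ln(1+\lambda)\ge\lambda/(1+\lambda)$, initially
$$\Psi\ge\mathbb E\Lambda-(1+\lambda)\sum_jy_j-\frac{1+\lambda}{\lambda}\,s\tau\ln|B|\ge\mathrm{OPT}_s-3\lambda.$$

By concavity of the logarithm, fixing the next action at random does not decrease $\Psi$ in expectation. Some action in the support therefore does not decrease it. Evaluating $\Psi$ to polynomially many bits, we can choose an action that decreases it by at most $\lambda/|\Theta|$.

Once all actions are fixed, $\Psi$ is at most (3). The resulting commitment has utility at least $\mathrm{OPT}_s-4\lambda=\mathrm{OPT}_s-\varepsilon$. ∎

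### B.2 A Matching Lower Bound

We use the standard "unbalancing lights" estimate [2], in a weighted form.

**Lemma B.1.** *For every real $\ell\times h$ matrix $(d_{pi})$, there are signs $\sigma\in\{\pm1\}^\ell$ and $\sigma'\in\{\pm1\}^h$ such that*
$$\sum_{p,i}\sigma_p\sigma'_id_{pi}\ge\frac1{\sqrt{2h}}\sum_{p,i}|d_{pi}|.$$

*Proof.* For uniformly random $\sigma'$ and any $x\in\mathbb R^h$, Khintchine's inequality [22] gives $\mathbb E|\langle\sigma',x\rangle|\ge\|x\|_2/\sqrt2\ge\|x\|_1/\sqrt{2h}$. Sum this over the rows, and fix a $\sigma'$ that attains at least the expectation. Then choose each $\sigma_p$ to make its row sum nonnegative. ∎

*Proof of Theorem 4.2.* Let $\gamma,\delta,D$ be as in Gap-ETH, and put $\varepsilon_0=\gamma/(60D)$. Fix $s$ and $\varepsilon\le\varepsilon_0$. Take a formula whose number of clauses $m$ is large in terms of these constants, and discard unused variables. Set
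$$h=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor\ge1,\qquad\ell=\big\lceil\sqrt{m/(sh)}\,\big\rceil.$$

**Types.** Divide the clauses into $s$ classes, of sizes $m_j\in\{\lfloor m/s\rfloor,\lceil m/s\rceil\}$. Divide class $j$ into $q_j=\lceil m_j/\ell\rceil$ **clause blocks** of size at most $\ell$. Since $m_j\le h\ell^2$, we have $q_j\le h\ell$.

The *pattern* of a variable is the set of classes in which it occurs. Divide the variables of each pattern into **variable blocks** of size $\ell$, with at most one smaller block per pattern.

The types are all the blocks. Let $\Theta_j$ consist of the clause blocks of class $j$ and the variable blocks whose pattern contains $j$. For large $m$, the number of variable blocks in $\Theta_j$ is at most $3m_j/\ell+2^s\le4q_j$. Also,
$$Z:=\sum_j|\Theta_j|\le\frac{4m}{\ell}+s(1+2^s)\le\frac{5m}{\ell}.$$
The prior is $\pi(\theta)=|\{j:\theta\in\Theta_j\}|/Z$.

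**Leader actions.** An action is a pair $(\theta,\alpha)$, where $\alpha$ assigns truth values $\pm1$ to the variables appearing in block $\theta$. For a clause block, $\alpha$ must satisfy all its clauses. If some block has no such assignment, we reject the formula at once. There are at most $8^\ell$ actions per block.

**Comparisons.** For each $j$, form a bipartite multigraph $H_j$ on $\Theta_j$. For each clause of class $j$ and each variable $x$ in it, add an edge labeled $x$ between the block of the clause and the block of $x$.

The maximum degree is at most $D\ell$. By Kőnig's edge-coloring theorem, we can efficiently partition the edges of $H_j$ into $D\ell$ matchings. Each has at most $q_j\le h\ell$ edges. Place the edges of each matching in distinct cells of an $\ell\times h$ array.

**Follower actions and utilities.** We specify a *score* in $[-1,1]$ and let $u_2=(1+\text{score})/2$.

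For each class $j$ there is a **claim** $b_j$, whose score is always $0$. It gives type $\theta$ utility $1$ if $\theta\in\Theta_j$ and she plays an action of the form $(\theta,\alpha)$. Otherwise it gives her $0$.

A **challenge** consists of a class $j$, one of the matchings $M$ of $H_j$, and signs $\sigma\in\{\pm1\}^\ell$ and $\sigma'\in\{\pm1\}^h$. It gives the leader $0$. Its score against $(\theta,\alpha)$ is:

- $-1$ if $\theta\notin\Theta_j$;
- $+\frac14\sigma_p\sigma'_i\alpha(x)$ if $\theta$ is the clause end of an edge of $M$ with label $x$ and cell $(p,i)$;
- $-\frac14\sigma_p\sigma'_i\alpha(x)$ if $\theta$ is the variable end of such an edge;
- $0$ otherwise.

**Satisfiable case.** Each type plays her own block together with the restriction of a fixed satisfying assignment. She sends a uniformly random $j$ with $\theta\in\Theta_j$, and signal $j$ recommends $b_j$. The posterior after $j$ is uniform on $\Theta_j$.

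A challenge of class $j$ has expected score $0$, because the two ends of each edge cancel. Under a challenge of another class, the $q_j$ clause blocks in $\Theta_j$ each score $-1$. The variable blocks, of which there are at most $4q_j$, each score at most $1/4$. The expected score is thus at most $0$. No payment is needed, and $\mathrm{OPT}_s=1$.

**Far from satisfiable case.** Suppose that every assignment violates at least $\gamma m$ clauses. Fix a commitment with any number of signals. If $f(\theta)$ has the form $(\theta,\alpha)$, let $\alpha_\theta=\alpha$. Otherwise, let $\alpha_\theta$ be any permitted assignment for block $\theta$.

Call an edge with label $x$ and ends $\theta,\theta'$ **bad** if $\alpha_\theta(x)\ne\alpha_{\theta'}(x)$. For a clause block $\theta$, let $k_\theta\le3\ell$ be its number of bad edges. For a variable block, let $k_\theta=0$. The variable blocks define an assignment, and each clause that it violates contributes a bad edge. Hence
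$$\sum_\theta\pi(\theta)k_\theta\ge\frac{\gamma m}{Z}\ge\frac{\gamma\ell}{5}. \tag{5}$$

Put $\zeta=1/(8D\ell\sqrt{2h})$, so that $\zeta k_\theta\le1/2$. We claim that every weight vector $w$ and recommendation $b$ satisfy
$$\operatorname{val}(w,b)\le\sum_\theta w(\theta)(1-\zeta k_\theta). \tag{6}$$

If $b$ is a challenge, the left side is at most $0$ and (6) holds. So let $b=b_j$. Let $w'$ equal $w$ on the types that get utility $1$ from $b_j$, and let it be zero elsewhere. Put $\mu=w(\Theta)-w'(\Theta)$.

For an edge $e$ of $H_j$ with label $x$, clause end $\theta$ and variable end $\theta'$, let
$$d_e=w'(\theta)\alpha_\theta(x)-w'(\theta')\alpha_{\theta'}(x).$$
If $e$ is bad, then $|d_e|=w'(\theta)+w'(\theta')\ge w'(\theta)$. Every clause block with $w'(\theta)>0$ belongs to class $j$, so $\sum_e|d_e|\ge\sum_\theta w'(\theta)k_\theta$.

One matching carries at least a $1/(D\ell)$ fraction of $\sum_e|d_e|$. Apply Lemma B.1 to its array, with zeros in the empty cells. Under the resulting challenge, the types counted by $w'$ contribute a weighted score of at least $2\zeta\sum_\theta w'(\theta)k_\theta$. The other types contribute at least $-\mu$. Differences in $u_2$ are half the differences in score, so the bracket in (1) is at least $\zeta\sum_\theta w'(\theta)k_\theta-\mu/2$. Since $U_1(w,b_j)=w(\Theta)-\mu$, we get
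$$\operatorname{val}(w,b_j)\le w(\Theta)-\frac\mu2-\zeta\sum_\theta w'(\theta)k_\theta\le w(\Theta)-\zeta\sum_\theta w(\theta)k_\theta.$$
The last step uses $\zeta k_\theta\le1/2$. This proves (6).

Sum (6) over the signals, and use (5) and $\sqrt h\le\varepsilon_0/\varepsilon$. This gives
$$\mathrm{OPT}\le1-\frac{\gamma}{40D\sqrt{2h}}\le1-\frac{3}{2\sqrt2}\,\varepsilon<1-\varepsilon.$$

**Running time.** We have $|\Theta|\le Z$, $|A|\le Z8^\ell$ and $|B|\le s+sD\ell\,2^{\ell+h}$. Since $s$ and $h$ are fixed, $Z=O(\ell)$, and so $N\le2^{5\ell}$ for large $m$. The game can be written down in time $2^{O(\ell)}=2^{o(m)}$.

For large $m$ we also have $\ell^2\le2m/(sh)$. Moreover, $h\varepsilon^2\ge\varepsilon_0^2/2$. Therefore
$$N^{cs\log N/\varepsilon^2}\le2^{25cs\ell^2/\varepsilon^2}\le2^{100cm/\varepsilon_0^2}.$$
Take $c=\delta\varepsilon_0^2/200$, which depends on neither $s$ nor $\varepsilon$. An algorithm as in the theorem would then solve the gap problem in time $2^{\delta m/2+o(m)}$, contradicting Gap-ETH. ∎
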